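# Timed Control of Coupled Multi-Agent Systems without a Common Clock: A Tight Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized schemes for planning under Metric Interval Temporal Logic (MITL) usually let all agents share one clock. This paper determines, up to constant factors, the sensing accuracy needed without that clock. We consider planar first-order agents with bounded Lipschitz coupling and bounded inputs. They must satisfy individual MITL tasks and keep the links of a connected graph of diameter $D$. Each agent measures its own position and those of its neighbors with error at most $\varepsilon$. Clock drift and disturbances are at most $\delta$. Suppose that a joint plan with speed $v$ and robustness margin $\eta$ is given, and that $\eta$ and $\delta/\eta$ are small. We construct controllers that exchange no messages and meet all requirements for infinite time whenever
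$$\varepsilon\le \frac{\eta}{C_0(1+v\Lambda)},\qquad \Lambda=1+\frac{\log D}{\log(\eta/\delta)}.$$
The constant $C_0$ depends only on the bounds on the coupling. The agents read one another's progress from short straight segments inserted into the plan. Conversely, every connected graph carries an instance on which all deterministic sampled-data controllers need the same inequality, up to a constant factor. This remains true with messages of unlimited size, if their delay is uncertain by an amount of order $\varepsilon$.

**Keywords:** multi-agent systems, timed specifications, connectivity maintenance, clock synchronization, fundamental limits.

## I. Introduction

Many multi-agent missions combine deadlines with constraints between agents. A typical requirement is: "every robot returns to each of its two stations at least once every eight time units, and neighboring robots never lose contact". One would like to meet such requirements with controllers that use only local information, and with sensors that need not improve as the network grows.

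Nikou, Heshmati-alamdari, Verginis and Dimarogonas [1] posed this problem for individual MITL tasks, nonlinear coupling, bounded inputs and connectivity maintenance. Their approach, like the related work [2], [3], abstracts each agent into a transition system. The feedback laws are local, but all agents begin every transition at the same instant. The scheme therefore retains a global resource, namely a common clock. Independent clocks eventually drift arbitrarily far apart, so for persistent tasks no fixed safety margin can replace it.

For untimed tasks, agents can synchronize at events [4], and for certain tasks they need no communication at all [5]. Uncertain travel times have been handled by synchronization protocols [6], and bounded asynchrony by robust planning [7]. Recent work on monitoring dense-time requirements assumes a given bound on the clock skew [8]. In coordinated path following, vehicles run a consensus protocol on communicated path parameters [9]. Limits on the scalability of formations are known for linear feedback under stochastic disturbances [10] and for homogeneous chains of double integrators with relative measurements [11]. These results do not determine when a general timed plan can be carried out with local clocks and position sensing alone.

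The closest quantitative results come from distributed computing. Fan and Lynch [12] showed that the skew between neighboring clocks must grow with the network diameter. Lenzen, Locher and Wattenhofer [13] found the tight logarithmic bound. Kuhn and Oshman [14] recast the algorithm in terms of abstract offset estimates, and Lenzen [15] recently improved the bounds for slowly varying errors. In these works the nodes are supplied with information about their neighbors' clocks, and they are required to output a clock. Our agents are supplied only with positions, and they are only required to move correctly.

We prove the following for the class of dynamics in [1], with bounded clock drift, disturbances and measurement errors added.

1. Every plan with margin $\eta\le1/2$ and speed $v$ can be executed without messages if $\delta$ and $\varepsilon(1+v\Lambda)$ are small multiples of $\eta$ (Theorem 1). No stability or small-gain condition is needed, and the coupling may exceed the input bound.
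2. For small $\eta$ and $\delta/\eta$, this accuracy is necessary in the worst case, on every connected graph and for every deterministic sampled-data controller (Theorem 2). For plans near full speed, a two-station patrol task already forces it.
3. If the input can cancel the coupling along the plan, with margin, then stretching all time bounds by $\Lambda$ makes the required accuracy independent of the graph. This order of stretching is optimal (Corollary 2). If the input cannot cancel the drift, even an untimed safety task can force the logarithm (Proposition 1).

The third item gives a quantitative form to the observation in [1] that deadlines and coupling are two separate sources of difficulty.

We use two ideas from [12]–[14]: the fast/slow synchronization rule, and the concentration of skew on successively shorter paths. Communication through motion is also an established idea [16], [17]. The new work is the reduction between timed control and clock synchronization, in both directions. For the upper bound, we turn any plan into a time signal with resolution $O(\varepsilon)$, even if the plan stands still or leaves only an input reserve $\eta$. For the lower bound, we show that suitable tasks force the trajectories of any correct controller to act as synchronized clocks.

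Section II fixes the notation, and Section III states the problem. Section IV contains the controller and the main theorems. Section V describes the hard instances, and Section VI concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

### A. Notation

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The graph $G=(\mathcal I,\mathcal E)$ is finite, undirected and connected, with at least two vertices. Its distance is $\operatorname{dist}$, its diameter is $D$, and $\mathcal N_i$ is the set of neighbors of $i$.

Statements about derivatives hold almost everywhere. At almost every time, the derivative of a maximum of finitely many Lipschitz functions equals the derivative of any function that attains the maximum.

An *$\eta$-time change* is a Lipschitz function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(0)=0$ and $|\dot\theta-1|\le\eta$.

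### B. Metric Interval Temporal Logic

MITL formulas [18] are generated by
$$\varphi::=Z\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U_I\,\varphi_2 .$$
Here $Z\subseteq\mathbb R^2$ is a region and $I\subseteq[0,\infty)$ is a closed interval with more than one point.

We use the continuous semantics. A trajectory $y$ satisfies $Z$ at time $t$ if $y(t)\in Z$. It satisfies $\varphi_1\mathcal U_I\varphi_2$ at $t$ if, for some $t'\in t+I$, it satisfies $\varphi_2$ at $t'$ and $\varphi_1$ throughout $[t,t')$. The operators $\Diamond_I$, $\square_I$ and the dual $\mathcal R_I$ of $\mathcal U_I$ are derived as usual. An omitted interval is $[0,\infty)$, and a formula with only such intervals is *untimed*. We write $y\models\varphi$ for satisfaction at time $0$.

## III. Problem Formulation

### A. System Model

Agent $i\in\mathcal I$ has position $x_i\in\mathbb R^2$ and dynamics
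$$\dot x_i=f_i(x)+u_i+d_i,\qquad \|u_i\|\le1, \tag{1}$$
where $f_i$ depends only on $x_i$ and the positions of its neighbors. Units are chosen so that the input bound is one.

**Assumption 1.** There are constants $M,L\ge0$ such that $\|f_i(x)\|\le M$ and
$$\|f_i(x)-f_i(x')\|\le L\max_{j\in\mathcal N_i\cup\{i\}}\|x_j-x_j'\|.$$
We put $V=M+1$ and $C_0=4800V(1+L)$.

**Assumption 2.** Constants $\varepsilon>0$ and $0<\delta\le1/8$ are given.

- The disturbance $d_i$ is measurable, with $\|d_i\|\le\delta$.
- The local clock $c_i$ of agent $i$ is an unknown $\delta$-time change.
- For each $j\in\mathcal N_i\cup\{i\}$, a measurement by agent $i$ at time $t$ returns a point $y_{ij}$ with $\|y_{ij}-x_j(t)\|\le\varepsilon$.

Thus the agents start together and can tell their neighbors apart, but none of them has access to $t$.

**Definition 1.** A *decentralized controller* gives each agent a sampling period $h_i>0$ and a deterministic rule. Whenever $c_i$ is a multiple of $h_i$, the agent takes its measurements. From all its measurements so far, the rule selects an admissible input for the next period, as a measurable function of local time. The rule may depend on all problem data and may use unlimited memory.

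In a controller *with messages*, an agent may also send arbitrary data to its neighbors at each sampling instant. A message arrives after an unknown delay in $(0,4\varepsilon]$. The receiver can use its content and its local arrival time at subsequent sampling instants.

Each admissible choice of clocks, disturbances, measurement errors and delays determines one *execution*.

### B. Specification

An *instance* consists of $G$, the functions $f_i$, the initial positions, a range $r>0$ and formulas $\varphi_i$. A workspace constraint can be included in $\varphi_i$. A controller *solves* the instance if every execution satisfies
$$x_i\models\varphi_i\quad(i\in\mathcal I),\qquad \|x_i(t)-x_j(t)\|\le r\quad(\{i,j\}\in\mathcal E,\ t\ge0). \tag{2}$$
In particular, such a controller only ever measures agents that are within range.

**Definition 2.** Let $0<\eta\le1/2$. A *plan with margin $\eta$ and speed $v$* is a family $p=(p_i)$ of $v$-Lipschitz curves on $[0,\infty)$, with $p_i(0)=x_i(0)$, such that:

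- **(M1)** $\|\dot p_i-f_i(p)\|\le1-\eta$.
- **(M2)** $\|p_i-p_j\|\le r-\eta$ for $\{i,j\}\in\mathcal E$.
- **(M3)** If $\theta$ is an $\eta$-time change and $y$ is continuous with $\sup_t\|y(t)-p_i(\theta(t))\|\le\eta$, then $y\models\varphi_i$.

By (M1), every plan is $V$-Lipschitz.

**Remark 1.** Condition (M3) can be ensured by the usual tightening of formulas (compare [19], [20]). Put $\varphi_i$ in negation normal form and shrink the region of each literal by $\eta$. Replace $\mathcal U_{[a,b]}$ by $\mathcal U_{[(1+\eta)a,(1-\eta)b]}$, and $\mathcal R_{[a,b]}$ by $\mathcal R_{[(1-\eta)a,(1+\eta)b]}$. By structural induction, if $p_i$ satisfies a tightened subformula at $\theta(t)$, then $y$ satisfies the original subformula at $t$.

### C. Problem Statement

**Problem 1.** Fix $M$, $L$ and $r$. Given $G$, $\eta$, $\delta$ and $v$, find the supremum $\varepsilon^*$ of the errors $\varepsilon$ for which every instance that has a plan with margin $\eta$ and speed $v$ is solved by some decentralized controller. Construct such controllers from the plan.

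Throughout, $\Lambda=1+\log D/\log(\eta/\delta)$.

## IV. Proposed Solution

The solution has three parts.

1. We insert short straight segments, called *beacons*, into the plan (Section IV-A).
2. Each agent follows the modified plan according to its own logical time. It reads its neighbors' logical times from their beacons and adjusts its pace (Section IV-B).
3. We show that no other controller tolerates substantially larger errors (Section IV-C).

In Sections IV-A and IV-B, $p$ is a plan with margin $\eta$ and speed $v$, and
$$\delta\le\eta/C_0,\qquad \varepsilon(1+v\Lambda)\le\eta/C_0. \tag{3}$$
The design parameters are
$$T=22\varepsilon+\frac{176V\varepsilon}{\eta},\qquad \mu=\frac{\eta}{600V},\qquad \kappa=24\varepsilon .$$
They satisfy
$$374\varepsilon\le T\le187V\varepsilon/\eta,\qquad 6\mu T\le2\varepsilon,\qquad \delta\le\mu/8. \tag{4}$$

### A. Reference Trajectories

An agent that is at rest reveals nothing about its clock. Moving it with only the spare input $\eta$ gives a time resolution of order $\varepsilon/\eta$. We obtain order $\varepsilon$ by suspending the plan for a brief burst at speed at least $1/2$. The spare input then repairs the deviation slowly.

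Let $I_k=[kT-11\varepsilon,\ kT+11\varepsilon]$ for $k\ge1$.

**Lemma 1.** There are Lipschitz curves $z_i$ with $z_i(0)=p_i(0)$ such that:

(a) $\|z_i-p_i\|\le44V\varepsilon$.

(b) The input $\bar u_i:=\dot z_i-f_i(p)$ satisfies $\|\bar u_i\|\le1-\eta/2$. In particular, $\|\dot z_i\|\le V$.

(c) On $I_k$, the velocity $\dot z_i$ is a constant vector $\nu_{ik}$ with $\|\nu_{ik}\|\ge1/2$.

*Proof.* See Appendix A. ∎

We set $\bar u_i=0$ on the null set where it is undefined or violates (b).

### B. Controller Synthesis

Agent $i$ keeps a logical time $\theta_i$. For each neighbor $j$ it also keeps an estimate $\psi_{ij}$ of $\theta_j$ and a beacon counter $k_{ij}$. Initially $\theta_i=\psi_{ij}=0$ and $k_{ij}=1$. The sampling period is $h_i=\varepsilon$.

**Algorithm 1** (agent $i$, at each sampling instant)

1. For each neighbor $j$, let $k=k_{ij}$. If $\psi_{ij}\ge kT$, *read beacon $k$*:
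$$\psi_{ij}\leftarrow kT+\frac{\langle y_{ij}-z_j(kT),\nu_{jk}\rangle}{\|\nu_{jk}\|^2},\qquad k_{ij}\leftarrow k+1 .$$
2. Compute $\hat A_i=\max_{j\in\mathcal N_i}(\psi_{ij}-\theta_i)$ and $\hat B_i=\max_{j\in\mathcal N_i}(\theta_i-\psi_{ij})$.
3. Set $\gamma_i=1$ if some odd integer $s\ge1$ satisfies $\hat A_i\ge(s-\frac12)\kappa$ and $\hat B_i\le(s+\frac12)\kappa$. Otherwise set $\gamma_i=0$.
4. Set $\hat e_i=y_{ii}-z_i(\theta_i)$.
5. Until the next sample, hold $\gamma_i$ and $\hat e_i$ fixed and use
$$\frac{d\theta_i}{dc_i}=1+\mu\gamma_i,\qquad \frac{d\psi_{ij}}{dc_i}=1,\qquad u_i=\bar u_i(\theta_i)-\frac\eta2\frac{\hat e_i}{\|\hat e_i\|}.$$
The last term is zero if $\hat e_i=0$.

The input is admissible by Lemma 1(b). By (4), $\dot\theta_i\ge1-\delta$ and $|\dot\theta_i-1|\le2\mu$.

The tracking error $e_i=x_i-z_i(\theta_i)$ obeys
$$\dot e_i=w_i-\frac\eta2\frac{\hat e_i}{\|\hat e_i\|},\qquad
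w_i=f_i(x)-f_i(p(\theta_i))+d_i+(1-\dot\theta_i)\dot z_i(\theta_i). \tag{5}$$
The chain rule applies because $\theta_i$ is bi-Lipschitz.

**Lemma 2.** If $\|w_i\|\le\eta/4$ on $[0,t^*]$, then $\|e_i\|\le3\varepsilon$ on $[0,t^*]$.

*Proof.* See Appendix B. ∎

It matters that this bound does not grow with the skew between logical times. Skew enters $w_i$ through the coupling, but as long as $\|w_i\|\le\eta/4$, it does not blur the beacons from which skew is measured.

Define the true offsets
$$A_i=\max_{j\in\mathcal N_i}(\theta_j-\theta_i),\qquad B_i=\max_{j\in\mathcal N_i}(\theta_i-\theta_j).$$

**Lemma 3.** Suppose that $\|e_j\|\le3\varepsilon$ on $[0,t^*]$ for all $j$. Then on this interval $|\psi_{ij}-\theta_j|\le10\varepsilon$ for all neighbors $i,j$, and:

- **(F)** If $A_i\ge s\kappa\ge B_i$ for some odd $s\ge1$, then $\dot\theta_i\ge1-\delta+\mu/2$.
- **(S)** If $B_i\ge s\kappa\ge A_i$ for some even $s\ge0$, then $\dot\theta_i\le1+\delta$.

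*Proof.* See Appendix C. ∎

The next lemma is the gradient clock synchronization bound of [13], [14], in the form needed here. We include a proof for completeness.

**Lemma 4.** Let $\theta_i$ be Lipschitz functions on $[0,t^*]$ that satisfy $\theta_i(0)=0$, $\dot\theta_i\ge1-\delta$, (F) and (S). If $q:=4\delta/\mu\le1/2$, then on every edge
$$|\theta_i-\theta_j|\le\big(2\lceil\log_{1/q}D\rceil+3\big)\kappa .$$

*Proof.* See Appendix D. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. If an instance has a plan with margin $\eta\le1/2$ and speed $v$, and (3) holds, then Algorithm 1 solves the instance. It uses no messages.

*Proof.* See Appendix E. ∎

The proof uses the tasks only through (M3). It therefore applies to any satisfaction relation, including the relaxed timed words of [1].

**Remark 2.** If all agents share one clock $c$, even a drifting one, take $\theta_i=c$ and $z_i=p_i$. The skew is then zero, and the same proof needs only $\delta,\varepsilon\le\eta/C_0$. The term $v\Lambda$ is thus the cost of having no common clock.

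### C. Optimality

For the lower bound we cannot assume that a controller follows a plan or keeps a logical time. We instead extract a clock from its trajectories.

A *phase* assigns to each initial piece $x_i|_{[0,t]}$ of a trajectory a number $\omega_i(t)$ that is unchanged by increasing reparametrizations of that piece. Fix a shortest path $i_0,\dots,i_D$ between two agents at distance $D$.

**Lemma 5.** Let each $f_i$ depend only on $x_i$. Consider a controller, possibly with messages, and a phase. Suppose that every execution satisfies, for all $s\le t$, all $i$ and all $0\le l<D$,
$$|\omega_i(t)-\omega_i(s)-(t-s)|\le\lambda(t-s)+a,\qquad |\omega_{i_l}(t)-\omega_{i_{l+1}}(t)|\le S, \tag{6}$$
where $0\le\lambda\le1/4$ and $a\ge0$. Then for every integer $b\ge\max\{2,16\lambda V/\delta\}$,
$$\big(1+\lfloor\log_bD\rfloor\big)\,\varepsilon\le2V(S+4a).$$
It suffices to assume (6) for executions in which each agent measures its own position exactly.

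*Proof.* See Appendix F. ∎

**Theorem 2.** Let $r\ge2$, $0<\eta\le1/100$, $0<\delta\le\eta/225$ and $0<v\le1-\eta$. On every connected graph there is an instance with $f_i\equiv0$ that has a plan with margin $\eta$ and speed $v$, and that a decentralized controller, even with messages, can solve only if
$$\varepsilon(1+v\Lambda)\le1400\,\eta .$$
For $v=1-\eta$, the patrol task (7) below suffices by itself to force $\varepsilon\Lambda\le1400\eta$, even if each agent measures its own position exactly.

*Proof.* The instance is Example 1. See Appendix G. ∎

**Corollary 1.** Let $r\ge2$, $0<\eta\le1/100$, $0<\delta\le\eta/C_0$ and $0<v\le V$. For every connected graph,
$$\frac1{C_0}\cdot\frac{\eta}{1+v\Lambda}\ \le\ \varepsilon^*\ \le\ 1500V\cdot\frac{\eta}{1+v\Lambda}.$$
The same bounds hold if messages as in Definition 1 are allowed.

*Proof.* The first inequality is Theorem 1. For the second, apply Theorem 2 with speed $v'=\min\{v,1-\eta\}$ and use $1+v\Lambda\le V(1+v'\Lambda)/(1-\eta)$. ∎

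This solves Problem 1 in the stated range, up to factors that depend only on $M$ and $L$. The graph enters only through its diameter. The formula also suggests that lower speed can substitute for better sensors. This is so whenever the plan can be slowed down.

**Corollary 2.** Suppose that a plan with margin $\eta$ also satisfies $\|f_i(p(t))\|\le1-\eta$ for all $i$ and $t$. Let $\delta\le\eta/C_0$ and $\varepsilon\le\eta/(C_0(1+V))$. Then the instance obtained by multiplying all interval endpoints by $\Lambda$ can be solved without messages. In particular, if the tasks are untimed, the original instance can be solved with an accuracy independent of $G$.

Conversely, let $r,\eta,\delta$ be as in Theorem 2. On every connected graph, some instance with such a plan is solvable after stretching by $K\ge1$ only if $K\ge\varepsilon\Lambda/(1500\eta)$.

*Proof.* Let $\tilde p(t)=p(t/\Lambda)$. Its input is a convex combination of $\dot p_i-f_i(p)$ and $-f_i(p)$, so (M1) holds. Condition (M2) is unchanged. If $\theta$ is an $\eta$-time change, so is $t\mapsto\theta(\Lambda t)/\Lambda$, which gives (M3) for the stretched formulas. The plan $\tilde p$ has speed $V/\Lambda$, so Theorem 1 applies.

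For the converse, take Example 1 with $v=1-\eta$. Stretching by $K$ turns it into Example 1 with $v=(1-\eta)/K$. Now apply Theorem 2. ∎

### D. Complexity

At each sample, agent $i$ performs $O(|\mathcal N_i|)$ arithmetic operations and evaluations of reference data. Apart from those data, it stores $O(|\mathcal N_i|)$ numbers. The reference data depend only on the plans and dynamics of agents within two hops. The parameters $T$, $\mu$ and $\kappa$ do not involve $D$ or the number of agents. The plan itself is an input, and we make no claim about the cost of finding it.

## V. Worst-Case Examples

**Example 1** (deadlines). Let $f_i\equiv0$. Agent $i$ starts at
$$o_i=\big((r-\eta)\operatorname{dist}(i_0,i),\,0\big).$$
Write $x_i-o_i=(\xi_i,\zeta_i)$. Its task is the conjunction of three formulas. The first is a patrol between two stations:
$$\Diamond_{[0,(1+3\eta)/v]}(\xi_i\ge1)\ \wedge\ \square\Diamond_{[0,(2+7\eta)/v]}(\xi_i\le0)\ \wedge\ \square\Diamond_{[0,(2+7\eta)/v]}(\xi_i\ge1). \tag{7}$$
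The second confines the agent to a corridor:
$$\square\big(-2\eta\le\xi_i\le1+2\eta\ \wedge\ |\zeta_i|\le\eta\big). \tag{8}$$
The third is an approximate speed limit:
$$\bigwedge_{\alpha,\beta}\ \square\big(\xi_i\le\alpha\to\square_{J}(\xi_i<\beta)\big)\wedge\square\big(\xi_i\ge\beta\to\square_{J}(\xi_i>\alpha)\big). \tag{9}$$
Here $\alpha$ and $\beta$ range over the multiples of $1/\lceil1/\eta\rceil$ in $[0,1]$ with $\beta-\alpha>4\eta$, and $J=[0,(\beta-\alpha-4\eta)/v]$.

In the plan, $\zeta_i=0$ and all the $\xi_i$ are equal. They rise from $0$ and then move back and forth between $1+\eta$ and $-\eta$ at speed $v$.

If $G$ is a path, $r\ge2$ and $\eta\le1/100$, then (8) keeps non-neighbors at distance at least $2r-1-6\eta>r$. In this case $G$ is exactly the proximity graph used in [1].

**Example 2** (dominant drift). Let $r\ge2$ and $o_i=((r-\frac12)\operatorname{dist}(i_0,i),0)$. Agent $i$ starts at $o_i+(10,0)$. Let $\Pi$ be the projection onto the disk of radius $11$ about the origin, and let $R$ be the rotation by $\pi/2$. Set
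$$f_i(x)=R\,\Pi(x_i-o_i),\qquad \varphi_i=\square\big(9\le\|x_i-o_i\|\le11\big).$$
Then $M=11$ and $L=1$. The uncontrolled circular motion is a plan with margin $1/2$. The tasks are untimed, but the agents cannot stop.

**Proposition 1.** Let $0<\delta\le1/8$ and $b=\lceil24/\delta\rceil$. A decentralized controller, even with messages, can solve Example 2 only if $(1+\lfloor\log_bD\rfloor)\varepsilon\le96$.

*Proof.* Let $\omega_i$ be the continuous polar angle of $x_i-o_i$, with $\omega_i(0)=0$. Inside the annulus, $|\dot\omega_i-1|\le(1+\delta)/9\le1/8$.

Let $i=i_l$ and $j=i_{l+1}$. By (2), the first coordinate of $x_j-o_j$ exceeds that of $x_i-o_i$ by at most $1/2$. Hence $\cos\omega_i>0$ whenever $\omega_j\in2\pi\mathbb Z$.

A lap of $j$ takes at most $16\pi/7$, during which $\omega_i-\omega_j$ changes by at most $4\pi/7<\pi$. By induction, $|\omega_i-\omega_j|<\pi/2$ at the end of every lap. Thus $|\omega_i-\omega_j|<4$ at all times. Apply Lemma 5 with $\lambda=1/8$, $a=0$, $S=4$ and $V=12$. ∎

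So the hypothesis on $\|f_i(p)\|$ cannot be dropped from Corollary 2.

## VI. Conclusions and Future Work

For first-order agents with bounded Lipschitz coupling, position sensing can replace both the common clock and communication in the execution of a timed plan with margin. For small $\eta$ and $\delta/\eta$, the largest sensing error that can always be tolerated has order $\eta/(1+v\Lambda)$. No fixed sensor therefore suffices for all networks at a fixed plan speed, but the required improvement is only logarithmic in the diameter.

The constants have not been optimized. The lower bounds use clock drift and disturbances together, as well as measurement errors that may change abruptly. Slowly varying errors might allow better bounds, as they do in [15]. Higher-order dynamics and one-directional sensing are also left open.

## Appendix A: Proof of Lemma 1

Let $s_k=kT-11\varepsilon$. Let $n_{ik}$ be the unit vector in the direction of $f_i(p(s_k))$, or any unit vector if that value is zero. Put
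$$\nu_{ik}=f_i(p(s_k))+\tfrac12n_{ik}.$$
Then $1/2\le\|\nu_{ik}\|\le V$.

Set $z_i=p_i$ on $[0,s_1]$, and $z_i(s)=p_i(s_k)+(s-s_k)\nu_{ik}$ on $I_k$. From the right end of $I_k$ to $s_{k+1}$, let $z_i-p_i$ return linearly to zero. This gives (c).

On $I_k$, the difference $z_i-p_i$ starts at zero and has speed at most $2V$ for a time $22\varepsilon$. This gives (a).

On $I_k$, Assumption 1 and (3) give
$$\|\bar u_i\|\le\tfrac12+22LV\varepsilon\le\tfrac34\le1-\eta/2 .$$
Between beacons, $z_i-p_i$ has speed at most $44V\varepsilon/(T-22\varepsilon)=\eta/4$. There (b) follows from (M1). ∎

## Appendix B: Proof of Lemma 2

By (5), $\|\dot e_i\|\le3\eta/4\le3/8$. Consecutive samples are at most $\varepsilon/(1-\delta)\le2\varepsilon$ apart in real time. Hence the held value satisfies $\|\hat e_i-e_i(t)\|\le2\varepsilon$.

If $\|e_i(t)\|\ge3\varepsilon$, then $\hat e_i\ne0$ and the angle between $\hat e_i$ and $e_i(t)$ has cosine at least $\sqrt5/3$. At such times,
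$$\frac{d}{dt}\|e_i\|\le\frac\eta4-\frac\eta2\cdot\frac{\sqrt5}{3}<0 .$$
Since $e_i(0)=0$, the norm never exceeds $3\varepsilon$. ∎

## Appendix C: Proof of Lemma 3

Regard time $0$ as reading $0$. We show by induction that, just after reading $k$,
$$|\psi_{ij}-\theta_j|\le8\varepsilon,\qquad |\psi_{ij}-kT|\le19\varepsilon. \tag{10}$$
This holds for $k=0$.

Assume (10) for $k$. The next reading is due within local time $T+20\varepsilon$, hence within real time $2T$. Until then, $\psi_{ij}-\theta_j$ changes at rate at most $\delta+2\mu\le3\mu$. By (4), its absolute value stays at most $8\varepsilon+6\mu T\le10\varepsilon$.

The estimate starts below $(k+1)T$ and advances by $\varepsilon$ per sample. Just before reading $k+1$, it therefore lies in $[(k+1)T,(k+1)T+\varepsilon]$. It follows that $\theta_j\in I_{k+1}$, and so
$$y_{ij}=z_j((k+1)T)+\big(\theta_j-(k+1)T\big)\nu_{j,k+1}+n,\qquad \|n\|\le3\varepsilon+\varepsilon .$$
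After the update, the error is at most $4\varepsilon/\|\nu_{j,k+1}\|\le8\varepsilon$. This proves (10) for $k+1$, and with it the bound $10\varepsilon$.

Between samples, $\theta_i-\theta_j$ changes by at most $4\mu\cdot2\varepsilon\le\varepsilon$. The held values $\hat A_i,\hat B_i$ thus differ from the current $A_i,B_i$ by at most $11\varepsilon<\kappa/2$.

Under the premise of (F), Step 3 has therefore set $\gamma_i=1$. Then $\dot\theta_i\ge(1-\delta)(1+\mu)\ge1-\delta+\mu/2$.

Now let the premise of (S) hold with even $s$, and suppose that Step 3 succeeded with odd $s'$. Then $A_i>(s'-1)\kappa$ and $B_i<(s'+1)\kappa$. Hence $s'-1<s<s'+1$, which parity excludes. So $\gamma_i=0$ and $\dot\theta_i\le1+\delta$. ∎

## Appendix D: Proof of Lemma 4

For integers $s\ge0$, define
$$\Psi_i^s(t)=\max_{j\in\mathcal I}\{\theta_j(t)-s\kappa\operatorname{dist}(i,j)\},\qquad
\Gamma_s=\max_{i,\ t\le t^*}\big(\Psi_i^s(t)-\theta_i(t)\big)\ge0 .$$
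Both quantities are nonincreasing in $s$.

*Even levels.* Let $s$ be even and $\Psi_i^s>\theta_i$. A maximizer $j$ then differs from $i$. Comparing $j$ with its neighbor on a shortest path to $i$ gives $B_j\ge s\kappa$. Comparing it with an arbitrary neighbor gives $A_j\le s\kappa$. By (S),
$$\dot\Psi_i^s\le1+\delta\quad\text{whenever }\Psi_i^s>\theta_i. \tag{11}$$

*Odd levels.* Let $s$ be odd and $\tau=2\Gamma_s/\mu$. Fix $j$ and $t_0\ge0$ with $t_0+\tau\le t^*$. For $t\ge t_0$, put
$$H(t)=\max_i\{\theta_j(t_0)+(1-\delta)(t-t_0)-s\kappa\operatorname{dist}(i,j)-\theta_i(t)\}.$$
Then $H(t_0)\le\Gamma_s$, and the term $i=j$ is never positive. If $H>0$, a maximizer $i$ differs from $j$, and the same comparisons give $A_i\ge s\kappa\ge B_i$. By (F), $\dot H\le-\mu/2$ whenever $H>0$. Hence $H(t_0+\tau)\le0$. Since $j$ was arbitrary,
$$\theta_i(t_0+\tau)\ge\Psi_i^s(t_0)+(1-\delta)\tau. \tag{12}$$

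*Combination.* Keep $s$ and $\tau$. Let $s'$ be even, and put $U=\Psi_i^{s'}-\theta_i\ge0$. Fix $t\le t^*$.

If $U$ vanishes somewhere in $[\max\{0,t-\tau\},t]$, then (11) gives $U(t)\le2\delta\tau=q\Gamma_s$. This covers all $t\le\tau$, because $U(0)=0$.

Otherwise, apply (11) on $[t-\tau,t]$ and (12) with $t_0=t-\tau$, and use $\Psi_i^{s'}\le\Psi_i^s+\max\{s-s',0\}\kappa D$. Together the two cases give
$$\Gamma_{s'}\le q\Gamma_s+\max\{s-s',0\}\kappa D .$$

With $s=1$ and $s'=0$, we get $\Gamma_1\le\Gamma_0\le q\Gamma_1+\kappa D$, so $\Gamma_1\le2\kappa D$. With $s'=s+1$, we get $\Gamma_{s+2}\le q\Gamma_s$. For $k=\lceil\log_{1/q}D\rceil$, it follows that $\Gamma_{2k+1}\le2\kappa$. On an edge, this means $\theta_j-\theta_i\le(2k+1)\kappa+2\kappa$. ∎

## Appendix E: Proof of Theorem 1

We have $1/q=\eta/(2400V\delta)\ge2$. Hence
$$\frac{\log(\eta/\delta)}{\log(1/q)}\le\log_2(4800V)\le13V,$$
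and so $\lceil\log_{1/q}D\rceil\le13V\Lambda$. The bound in Lemma 4 is therefore at most $24\varepsilon(26V\Lambda+3)\le696V\varepsilon\Lambda$.

Fix an execution. Suppose that on $[0,t^*]$
$$\|e_i\|\le4\varepsilon\quad(i\in\mathcal I),\qquad |\theta_i-\theta_j|\le700V\varepsilon\Lambda\quad(\{i,j\}\in\mathcal E). \tag{13}$$
For $j\in\mathcal N_i\cup\{i\}$, Lemma 1(a) gives
$$\|x_j-p_j(\theta_i)\|\le\|e_j\|+44V\varepsilon+v|\theta_j-\theta_i|\le48V\varepsilon+700Vv\varepsilon\Lambda. \tag{14}$$
By (3) and (5),
$$\|w_i\|\le700LV\varepsilon(1+v\Lambda)+\delta+2\mu V\le\Big(\frac{700}{4800}+\frac1{4800}+\frac1{300}\Big)\eta<\frac\eta4 .$$
Lemmas 2, 3 and 4 now apply in turn. They improve the bounds in (13) to $3\varepsilon$ and $696V\varepsilon\Lambda$. The quantities in (13) are continuous and vanish at time zero, so (13) holds for all time.

Each $\theta_i$ is an $\eta$-time change, and $\|x_i-p_i(\theta_i)\|\le48V\varepsilon\le\eta$. By (M3), $x_i\models\varphi_i$. On an edge, (M2), (14) and (3) give
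$$\|x_i-x_j\|\le r-\eta+96V\varepsilon+700Vv\varepsilon\Lambda\le r. \qquad∎$$

## Appendix F: Proof of Lemma 5

Call an execution *quiet after $t_0$* if, after $t_0$, all clocks have rate one, all disturbances and measurement errors vanish, and all newly sent messages have delay $2\varepsilon$. Any execution can be made quiet after $t_0$ without changing it on $[0,t_0]$.

*Shifting an execution.* Let an execution be quiet after $t_0$, and let $i^+,i^-$ be agents at distance $n\ge1$. Put
$$t_1=t_0+4\varepsilon,\qquad t_2=t_1+n\varepsilon/\delta .$$
Then $t_2-t_0\le2n\varepsilon/\delta$.

Let $\sigma_i(t)$ be zero for $t\le t_1$, linear on $[t_1,t_2]$, and equal to
$$\frac{\varepsilon}{V}\max\{0,\ n-\operatorname{dist}(i,i^+)\}$$
for $t\ge t_2$. Then $0\le\dot\sigma_i\le\delta/V$, and $|\sigma_i-\sigma_j|\le\varepsilon/V$ on edges. Define
$$x_i'(t)=x_i(t+\sigma_i(t)),\qquad c_i'(t)=c_i(t+\sigma_i(t)).$$
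Give each agent the same measurements and messages as before, at the same local times. It then sends the same messages and applies $u_i'(t)=u_i(t+\sigma_i(t))$.

Nothing changes up to $t_1$. After $t_1$, the new data are admissible:

- The clock rate is $1+\dot\sigma_i\in[1,1+\delta]$.
- Since $f_i$ depends only on $x_i$, equation (1) holds with $d_i'=\dot\sigma_i\,(f_i(x')+u_i')$. This has norm at most $\delta$.
- A measurement of $j$ by $i$ has error $x_j(t+\sigma_i(t))-x_j(t+\sigma_j(t))$. Its norm is at most $\varepsilon$, and it is zero for $j=i$.
- A message that arrived after $t_1$ was sent after $t_0$, so its delay was $2\varepsilon$. Its new delay $\tau$ satisfies $|\tau-2\varepsilon|\le\varepsilon+\delta|\tau|$. Hence $\tau\in(0,4\varepsilon]$.

We have thus constructed another execution. The phase of $i^-$ at $t_2$ is unchanged, and $\omega_{i^+}'(t_2)=\omega_{i^+}(t_2+n\varepsilon/V)$. By (6), the shift increases $\omega_{i^+}(t_2)-\omega_{i^-}(t_2)$ by at least
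$$\frac{3n\varepsilon}{4V}-a. \tag{15}$$

*Recursion.* Let $m=\lfloor\log_bD\rfloor$, $n_k=b^{m-k}$ and
$$g_k=\frac{(k+1)\varepsilon}{2V}-2a\sum_{l=0}^k\frac1{n_l}.$$
We claim that for each $k=0,\dots,m$ there are an execution, a time, and agents $i^+,i^-$ on the fixed path at distance $n_k$, with $\omega_{i^+}-\omega_{i^-}\ge n_kg_k$ at that time.

For $k=0$, take an execution that is quiet from the start and two path agents at distance $n_0$. Order them so that their phase difference at $t_2$ is nonnegative, and apply (15).

Suppose the claim holds for $k<m$ at time $t_0$. Make the execution quiet after $t_0$, and define $t_2$ with $n=n_{k+1}$. By (6), the phase difference of the pair falls by at most $4\lambda n\varepsilon/\delta+2a$ between $t_0$ and $t_2$.

Split the path between the two agents into $b$ pieces of length $n$. At $t_2$, the difference across some piece is at least
$$ng_k-\frac{4\lambda n\varepsilon/\delta+2a}{b}\ \ge\ ng_k-\frac{n\varepsilon}{4V}-a .$$
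Shift the execution for the endpoints of that piece. By (15), the difference becomes at least $ng_k+n\varepsilon/(2V)-2a=ng_{k+1}$. This proves the claim.

For $k=m$ the two agents are adjacent. Since $\sum_l1/n_l\le2$, we obtain
$$S\ge g_m\ge\frac{(m+1)\varepsilon}{2V}-4a. \qquad∎$$

## Appendix G: Proof of Theorem 2

*Step 1: The plan of Example 1 has margin $\eta$.* Conditions (M1) and (M2) are immediate. Let $y$ be as in (M3). It satisfies (8), and it is at the corresponding station whenever the plan is at a turning point.

The first upper turning point occurs by real time $(1+\eta)/((1-\eta)v)\le(1+3\eta)/v$. From any time, the next turning point of each kind occurs within $(2+4\eta)/((1-\eta)v)\le(2+7\eta)/v$. This gives (7).

Over a duration in $J$, the first coordinate of $y$ changes by at most $(1+\eta)(\beta-\alpha-4\eta)+2\eta<\beta-\alpha$. This gives (9).

From now on, suppose that a controller solves the instance.

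*Step 2: $\varepsilon\le\eta$.* Take an execution without disturbances or measurement errors. Add $\min\{\delta t,\varepsilon\}$ to every $\zeta_i$, keeping all clocks, measurements and messages. The result is again an execution. The same holds if this function is subtracted. Both executions satisfy (8), so $2\varepsilon\le2\eta$.

*Step 3: A speed bound.* Fix an execution and an agent, and drop its index. Let $\bar\xi$ be $\xi$ clipped to $[0,1]$. We claim that
$$|\bar\xi(t)-\bar\xi(s)|\le v|t-s|+6\eta. \tag{16}$$
Suppose $s<t$ and $\bar\xi(s)<\bar\xi(t)$. Round $\bar\xi(s)$ up to a grid point $\alpha$, and round $\bar\xi(t)$ down to a grid point $\beta$. Then $\xi(s)\le\alpha$ and $\xi(t)\ge\beta$. Either $\beta-\alpha\le4\eta$, or (9) gives $v(t-s)>\beta-\alpha-4\eta$. Rounding costs at most $2\eta$, so (16) follows. The decreasing case is symmetric.

*Step 4: The phase.* Let $\tau_0=0$. Let $\tau_{n+1}$ be the first time after $\tau_n$ at which $\xi=1$ if $n$ is even, or $\xi=0$ if $n$ is odd. These times exist by (7). Call $[\tau_n,\tau_{n+1}]$ *leg $n$*. We have
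$$1-6\eta\le v(\tau_{n+1}-\tau_n)\le1+13\eta. \tag{17}$$
The lower bound follows from (16). For $n=0$, the upper bound follows from (7). For $n\ge1$, let $s$ be the last time in leg $n-1$ with $\bar\xi(s)=\bar\xi(\tau_{n-1})$. Then $v(\tau_n-s)\ge1-6\eta$. The station left at time $s$ is not visited in $(s,\tau_{n+1})$, so $v(\tau_{n+1}-s)\le2+7\eta$. Subtracting gives the upper bound.

On leg $n$, define
$$\rho(t)=n+|\bar\xi(t)-\bar\xi(\tau_n)|,\qquad \omega(t)=\rho(t)/v .$$
This is a phase. Applying (16) from both ends of the leg, and using (17), gives
$$-19\eta\le\rho(t)-n-v(t-\tau_n)\le6\eta. \tag{18}$$
By (17), $v\tau_n-n$ changes by at most $13\eta$ from one leg to the next. If $s\le t$ lie in legs $n\le n'$, then $n'-n\le1+v(t-s)/(1-6\eta)$. Therefore
$$|\rho(t)-\rho(s)-v(t-s)|\le25\eta+13\eta(n'-n)\le38\eta+14\eta v(t-s).$$
The first inequality in (6) thus holds with $\lambda=14\eta$ and $a=38\eta/v$.

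*Step 5: Links synchronize the phases.* Let $i=i_l$ and $j=i_{l+1}$. The range constraint gives $\xi_j\le\xi_i+\eta$ at all times. Put $\Delta_n=v(\tau_n^i-\tau_n^j)$. Then $\Delta_0=0$, and $|\Delta_{n+1}-\Delta_n|\le19\eta$ by (17).

Suppose that $n$ is odd and $0<\Delta_n<1-6\eta$. At time $\tau_n^j$, agent $i$ is on leg $n-1$ and has $\bar\xi_i\ge1-\eta$. By (16), $v(\tau_n^j-\tau_{n-1}^i)\ge1-7\eta$. With (17), this gives $\Delta_n\le20\eta$.

Suppose that $n$ is even and $0<-\Delta_n<1-6\eta$. At time $\tau_n^i$, agent $j$ is on leg $n-1$ and has $\bar\xi_j\le\eta$. The same argument gives $-\Delta_n\le20\eta$.

Since $58\eta<1-6\eta$, induction now yields
$$\Delta_n\in[-20\eta,39\eta]\quad(n\text{ even}),\qquad \Delta_n\in[-39\eta,20\eta]\quad(n\text{ odd}).$$
In particular, the two agents are always on the same leg or on consecutive legs. By (18),
$$|\rho_i-\rho_j|\le25\eta+39\eta+13\eta=77\eta .$$
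The second inequality in (6) thus holds with $S=77\eta/v$.

*Step 6: Conclusion.* Apply Lemma 5 with $V=1$ and $b=\lceil224\eta/\delta\rceil$. It gives
$$\big(1+\lfloor\log_bD\rfloor\big)\varepsilon\le458\eta/v .$$
Since $\eta/\delta\ge225$, we have $b\le(\eta/\delta)^2$. Hence
$$1+\lfloor\log_bD\rfloor\ge\max\{1,(\Lambda-1)/2\}\ge\Lambda/3 .$$
So $\varepsilon v\Lambda\le1374\eta$. Adding Step 2 proves the first assertion.

Finally, let $v=1-\eta$ and keep only (7). Every execution has speed at most $1+\eta$, so
$$|\bar\xi(t)-\bar\xi(s)|\le\min\{1,(1+\eta)|t-s|\}\le v|t-s|+2\eta .$$
Thus (16) holds without (9). Steps 4–6 use neither (8) nor errors in an agent's measurement of its own position. They give $\varepsilon\Lambda\le1374\eta/0.99\le1400\eta$. ∎

## References

[1] A. Nikou, S. Heshmati-alamdari, C. Verginis, and D. V. Dimarogonas, "Decentralized abstractions and timed constrained planning of a general class of coupled multi-agent systems," arXiv preprint, March 2017.

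[2] A. Nikou, D. Boskos, J. Tumova, and D. V. Dimarogonas, "On the timed temporal logic planning of coupled multi-agent systems," *Automatica*, vol. 97, 2018.

[3] D. Boskos and D. V. Dimarogonas, "Decentralized abstractions for multi-agent systems under coupled constraints," *European Journal of Control*, vol. 45, 2019.

[4] J. Tumova and D. V. Dimarogonas, "Multi-agent planning under local LTL specifications and event-based synchronization," *Automatica*, vol. 70, 2016.

[5] M. Guo, J. Tumova, and D. V. Dimarogonas, "Communication-free multi-agent control under local temporal tasks and relative-distance constraints," *IEEE Transactions on Automatic Control*, vol. 61, 2016.

[6] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta, and D. Rus, "Optimality and robustness in multi-robot path planning with temporal logic constraints," *International Journal of Robotics Research*, vol. 32, 2013.

[7] Y. E. Sahin, P. Nilsson, and N. Ozay, "Multirobot coordination with counting temporal logics," *IEEE Transactions on Robotics*, vol. 36, 2020.

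[8] C. Koll and H. Abbas, "Runtime monitoring of distributed cyber-physical systems without a global clock," arXiv:2608.13486, 2026.

[9] R. Ghabcheloo, A. P. Aguiar, A. Pascoal, C. Silvestre, I. Kaminer, and J. Hespanha, "Coordinated path-following in the presence of communication losses and time delays," *SIAM Journal on Control and Optimization*, vol. 48, 2009.

[10] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011, 2011.

[11] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[12] R. Fan and N. Lynch, "Gradient clock synchronization," *ACM Symposium on Principles of Distributed Computing*, 2004.

[13] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *Journal of the ACM*, vol. 57, 2010.

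[14] F. Kuhn and R. Oshman, "Gradient clock synchronization using reference broadcasts," arXiv:0905.3454, 2009.

[15] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[16] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting asynchronous robots," *International Conference on Principles of Distributed Systems*, 2009.

[17] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[18] R. Alur, T. Feder, and T. A. Henzinger, "The benefits of relaxing punctuality," *Journal of the ACM*, vol. 43, 1996.

[19] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theoretical Computer Science*, vol. 410, 2009.

[20] J. V. Deshmukh, R. Majumdar, and V. S. Prabhu, "Quantifying conformance using the Skorokhod metric," *International Conference on Computer Aided Verification*, 2015.
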